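\documentclass{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\def\Exp{{\mathbb{E}}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cut}[1]{\|#1\|_{\Box}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\title{Finding the causal order of a large linear network\\ from a single correlation matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear Gaussian causal model is in general identifiable only up to Markov equivalence. We determine what becomes identifiable when the network is large, the degrees are large, and the coefficients are chosen independently with mean zero and unknown, unequal variances. A single correlation matrix then reveals, asymptotically, a weighted skeleton and the weights of all colliders, including the shielded ones. A polynomial-time algorithm finds an order with the correct collider weights once the sample size is large compared with the number of variables. A converse shows that nothing more can be identified without further assumptions. For strength patterns that admit block approximations, almost all arrows and the coefficient matrix are recovered unless a positive fraction of triples form triangles with three nearly equal strengths. In particular, recovery succeeds for complete graphs with identically distributed coefficients, whatever the noise variances (within fixed bounds) and the units of measurement.
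\end{abstract}

\section{Motivation}
\label{Mot}

Two directed acyclic graphs (DAGs) describe the same Gaussian distributions if and only if they share their skeleton and their unshielded colliders \cite{VermaPearl}. This limit on causal discovery is most severe for dense graphs. If all pairs among $n$ variables interact, each of the $n!$ orders fits the covariance matrix perfectly.

Several assumptions are known to remove the ambiguity; \cite{Ni} is a recent survey. One may require non-Gaussian noise \cite{Shimizu}, or data from many environments \cite{Guo}. For a single Gaussian distribution, one usually requires the noise variances to be equal or suitably ordered \cite{PetersBuehlmann,Ghoshal}, a property that a change of units can destroy. Less is known if only correlations are given. Scale-invariant sorting rules often work on simulated data \cite{Reisach23,Reisach26}, and \cite{Ormaniec} proves partial identifiability for forests whose noise variances were equal, and whose coefficients exceeded one in modulus, before standardization.

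The trace method of Janzing, Hoyer and Sch\"olkopf \cite{JHS} uses a different assumption: the mechanisms have been chosen independently of each other. It decides between $X\rightarrow Y$ and $Y\rightarrow X$ for two high-dimensional vectors. Later work treats small samples \cite{Zscheischler}, sharper concentration \cite{Jambulapati}, other symmetry groups \cite{Besserve} and more than two vectors \cite{Entner}. In all these papers the division of the variables into groups is given. In their last paragraph, the authors of \cite{JHS} suggest checking a proposed DAG on \emph{scalar} variables by forming such groups from it. This raises the question of how much of an unknown DAG is determined by independence of mechanisms alone.

We answer this question for large networks with independent centered coefficients. The answer is a weighted form of the criterion in \cite{VermaPearl}. The \emph{strength} of an edge is its expected signal-to-noise ratio. Two orientations of the same weighted skeleton can be confused precisely if
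\begin{quote}
they have the same unshielded colliders, and in every triangle the edge opposite to the sink has the same strength in both.
\end{quote}
Theorem~\ref{Dich} gives the precise statement, and Theorem~\ref{Alg} shows that this equivalence class can be found in polynomial time, up to a vanishing error. No grouping has to be supplied, and no knowledge of the units is needed. We know of no earlier result that orients a complete Gaussian DAG from its correlation matrix without imposing relations among the noise variances.

A simple case shows where the information comes from. Let $C$ be the correlation matrix and $K=C^{-1}$. The regression of $X_j$ on all other variables has coefficients $a_i=-K_{ji}/K_{jj}$. If $j$ is a sink, these are its causal coefficients, and they have no influence on the correlations among the other variables. Averaging over their signs turns $\sum_{i,k}a_iC_{ik}a_k$ into $\sum_ia_i^2$. Approximate equality of these two sums is the trace condition of \cite{JHS} for a one-dimensional effect. Their difference is proportional to the sum of the terms
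\begin{equation}\label{term}
K_{ji}\,C_{ik}\,K_{kj}\qquad (i,j,k\hbox{ distinct})\,.
\end{equation}
We compute the expectation of each term (\ref{term}), also when $j$ is not a sink. Although $C$ and $K$ involve the whole network, the result, after normalization, depends only on the three edges between $i,j,k$ and on which of these nodes comes last. A single term is very noisy, but sums over three clusters of nodes concentrate for all choices of the clusters simultaneously. We may therefore search for the clusters.

Section~\ref{Iden} proves these facts and characterizes the identifiable directions. Section~\ref{Inf} gives the algorithm and its analysis. Sections~\ref{Gen} and \ref{Disc} discuss extensions and limits.

\section{Identifiability results}
\label{Iden}

Let $X=AX+E$ take values in $\R^n$, where the components of $E$ are uncorrelated with variances $\sigma_i^2>0$. There is an unknown total order $\prec$ such that $A_{ij}=0$ unless $j\prec i$. The matrix
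\[
L:={\rm diag}(\sigma_1,\dots,\sigma_n)^{-1}({\bf I}-A)
\]
is triangular with respect to $\prec$. From now on, $C$ is the covariance matrix of $X$, and $K:=C^{-1}=L^TL$.

We speak of \emph{independent mechanisms} if the entries of $L$ are independent random variables and those off the diagonal have mean zero. Fixed noise variances and independent centered $A_{ij}$ are the main example. The matrix $L$ is drawn once, and $\Exp$ refers to this draw. The model is \emph{regular} if
\begin{equation}\label{reg}
\frac1M\le L_{ii}\le M\,,\qquad \Exp(L_{ij}^2)\le \frac Mn\quad(i\neq j)\,,\qquad |L_{ij}-\Exp(L_{ij})|\le b\quad(\hbox{all }i,j)
\end{equation}
for a constant $M\ge1$ and some $b$ with $n^{-1/2}\le b\le 1/\log n$. The scale $1/n$ keeps the variances of the $X_i$ bounded. Examples are complete graphs with coefficients of size $n^{-1/2}$, and random graphs with edge probability $d/n$ and coefficients $\pm d^{-1/2}$, where $d\ge\log^2n$. Constants in $O(\cdot)$ depend only on $M$, and statements about regular models assume that $n$ is large enough in terms of $M$.

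For $j\prec i$ put $s_{ij}:=\Exp(L_{ij}^2)$, and let $v_j:=\Exp(C_{jj})$. The \emph{strengths} are
\[
w_{ij}=w_{ji}:=n\,s_{ij}v_j=n\,\Exp\big(A_{ij}^2C_{jj}/\sigma_i^2\big)\,,\qquad w_{ii}:=0\,.
\]
An \emph{edge} is a pair with positive strength. The \emph{collider weights} form the symmetric array
\[
\gamma(i,j,k):=w_{ij}w_{ik}\quad\hbox{ if $i$ is the last of the three nodes.}
\]
We also need
\begin{equation}\label{u}
u(i,j,k):=w_{ij}w_{jk}-\gamma(i,j,k)\,.
\end{equation}
Both arrays are set to zero when two indices coincide. Note that $u(i,j,k)=0$ if $j$ is last. For a second order $\prec'$, we write $\gamma'$ for the collider weights formed from $\prec'$ and the same matrix $w$. On a path with two edges, $\gamma$ is positive exactly for a collider. On a triangle, $\gamma$ is the product of the three strengths divided by the strength opposite to the sink. Thus $\gamma=\gamma'$ is the condition stated in Section~\ref{Mot}.

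\begin{Theorem}[strengths and colliders from covariances]${}$\\
\label{Id}
Assume independent mechanisms, with all $L_{ij}$ and $1/L_{ii}$ bounded. For every $n$ and all distinct $i,j,k$,
\[
-n\,\Exp(K_{ij}C_{ij})=w_{ij}\quad\hbox{ and }\quad n^2v_j\,\Exp(K_{ji}C_{ik}K_{kj})=u(i,j,k)\,.
\]
\end{Theorem}

\noindent
Proof: The entry $C_{lk}$ depends only on the rows of $L$ up to the later of $l$ and $k$. Since $LC=(L^{-1})^T$ is triangular in the opposite direction,
\begin{equation}\label{rec}
L_{ii}C_{ik}=-\sum_{l\prec i}L_{il}C_{lk}\qquad(k\prec i)\,.
\end{equation}
Let $j\prec i$ and expand $K_{ij}=\sum_{m\succeq i}L_{mi}L_{mj}$. For $m\succ i$, the factor $L_{mi}$ is centered and independent of $L_{mj}C_{ij}$. Only $m=i$ remains, and (\ref{rec}) gives
\[
\Exp(K_{ij}C_{ij})=-\sum_{l\prec i}\Exp(L_{ij}L_{il})\,\Exp(C_{lj})=-s_{ij}v_j\,.
\]

The second identity is symmetric in $i$ and $k$, so let $k\prec i$. Expand $K_{ji}$ as before. For $m\succ i$, the factor $L_{mi}$ occurs in none of $L_{mj}$, $C_{ik}$, $K_{kj}$, so again only $m=i$ remains. If $j\succ i$, this term vanishes, and so does $u(i,j,k)$. If $j\prec i$, then (\ref{rec}) gives
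\[
\Exp(K_{ji}C_{ik}K_{kj})=-\sum_{l\prec i}\Exp(L_{ij}L_{il}C_{lk}K_{kj})\,.
\]
Write $K_{kj}=L_{ik}L_{ij}+K^*_{kj}$, where $K^*_{kj}$ does not involve row $i$. The first summand contributes only for $l=k$, and the second only for $l=j$. Moreover, $\Exp(C_{jk}K^*_{kj})=\Exp(C_{jk}K_{kj})=-w_{jk}/n$. The expectation therefore equals
\[
-s_{ij}s_{ik}v_k+s_{ij}w_{jk}/n=s_{ij}(w_{jk}-w_{ik})/n\,.
\]
Multiplying by $n^2v_j$ yields $w_{ij}(w_{jk}-w_{ik})=u(i,j,k)$.
$\Box$

\medskip
This suggests the statistics
\begin{equation}\label{stat}
\hat w_{ij}:=-n\,K_{ij}C_{ij}\,,\qquad \hat u(i,j,k):=n^2\,C_{jj}K_{ji}C_{ik}K_{kj}\,,
\end{equation}
again set to zero when indices coincide.\footnote{The entrywise product of $C$ and $C^{-1}$ is known in control theory as the relative gain array \cite{Bristol}.} Both are unchanged when the variables are rescaled. Hence the correlation matrix suffices, and (\ref{reg}) only has to hold in some unknown system of units.

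For an array $T$ with $r$ indices, let $\|T\|_1$ be the mean absolute value of its entries. Its cut norm (cf.~\cite{FriezeKannan}) is
\[
\cut{T}:=\max_{h_1,\dots,h_r\in[-1,1]^n}\Big|\frac1{n^r}\sum_{i_1,\dots,i_r}T(i_1,\dots,i_r)\,h_1(i_1)\cdots h_r(i_r)\Big|\,.
\]
The maximum is attained at sign vectors. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\tau_n={\tt tr}/n$. We use two known inequalities. The first is \cite[Corollary~3.12 and Remark~3.13]{BvH}, applied to the symmetric dilation. The second is due to Talagrand, see \cite[Chapter~4]{Ledoux}.

\begin{Lemma}[norm bound and convex concentration]${}$\\
\label{Tools}
There is a universal constant $\kappa$ such that the following holds for every $n\times n$ matrix $Z$ with independent entries satisfying $|Z_{ij}-\Exp(Z_{ij})|\le b$, and every $t>0$.

(a) If the entries are centered and their variances sum to at most $\sigma^2$ in each row and column, then $P(\|Z\|\ge\kappa\sigma+t)\le 2n\exp(-t^2/(\kappa b^2))$.

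(b) If $G$ is convex and $\Lambda$-Lipschitz for $\|\cdot\|_F$, then $P(|G(Z)-\Exp (G(Z))|\ge t)\le\kappa\exp(-t^2/(\kappa b^2\Lambda^2))$.
\end{Lemma}

To include finite samples, fix $\delta$ with $b\le\delta\le1/2$ and call a symmetric matrix $\tilde C$ \emph{accurate} if
\[
(1-\delta)C\le\tilde C\le(1+\delta)C\,.
\]
The sample covariance of $N$ Gaussian observations is accurate with probability at least $1-2e^{-n}$ once $N$ exceeds a universal multiple of $n/\delta^2$ \cite[Theorem~4.6.1]{Vershynin}. So we can let $\delta\to0$ whenever $n\to\infty$ and $N/n\to\infty$.

\begin{Theorem}[one draw of the network suffices]${}$\\
\label{Conc}
In a regular model, all strengths are bounded by a constant $M_0$ depending only on $M$. With probability at least $1-1/n$, we have $\|C\|,\|K\|=O(1)$, and the statistics (\ref{stat}), computed from any accurate $\tilde C$, satisfy
\begin{equation}\label{close}
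\cut{\hat w-w}=O(\delta)\,,\qquad\cut{\hat u-u}=O(\delta)\,.
\end{equation}
\end{Theorem}

\noindent
Proof: \emph{Moments.} The structural equation for $X_i$ gives
\begin{equation}\label{var}
L_{ii}^2C_{ii}=1+\sum_{k,l\prec i}L_{ik}L_{il}C_{kl}\,.
\end{equation}
Condition on the rows before $i$. Using $C_{kl}^2\le C_{kk}C_{ll}$ and $\Exp(L_{ik}^4)\le s_{ik}$, the second moment of the sum is at most
\[
3\Big(\sum_{k\prec i}s_{ik}C_{kk}\Big)^2+\sum_{k\prec i}s_{ik}C_{kk}^2\le\frac{4M^2}{n}\sum_{k\prec i}C_{kk}^2\,.
\]
Hence $\Exp(C_{ii}^2)\le2M^4\big(1+\frac{4M^2}n\sum_{k\prec i}\Exp(C_{kk}^2)\big)$, and the discrete Gronwall inequality gives $\Exp(C_{ii}^2)=O(1)$. In particular, $v_i$ and $w_{ij}$ are $O(1)$. Also $v_i\ge M^{-2}$ by (\ref{var}).

\emph{A convex set of well-conditioned matrices.} Let $B^\circ$ denote a matrix $B$ with its diagonal set to zero. Cut the order into $q$ intervals of length at most $2n/q$. Let ${\cal G}$ consist of the triangular matrices $L$ with diagonal entries in $[1/M,M]$ such that $\|L^\circ\|\le\kappa\sqrt M+1$ and each of the $q$ diagonal blocks of $L^\circ$ has norm at most $1/(2M)$. This set is convex. Within a diagonal block, the row and column sums of the variances of $L^\circ$ are at most $2M/q$. Choosing $q$ large in terms of $M$ and using $b\le1/\log n$, we see from Lemma~\ref{Tools}(a) that $P(L\notin{\cal G})$ decays faster than every power of $n$.

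For $L\in{\cal G}$, the block diagonal part $B$ of $L$ satisfies $\|B^{-1}\|\le2M$, and $(B^{-1}(L-B))^q=0$. The finite Neumann series gives $\|L^{-1}\|=O(1)$. Thus $\|C\|,\|K\|=O(1)$ on ${\cal G}$.

\emph{Concentration.} For diagonal sign matrices $D_1,D_2,D_3$, let $F(L)$ be one of
\begin{equation}\label{traces}
\tau_n(D_1C)\,,\qquad\tau_n(D_1K^\circ D_2C^\circ)\,,\qquad\tau_n(D_2K^\circ D_1C^\circ D_3K^\circ)\,.
\end{equation}
Along a segment in ${\cal G}$ with direction $H$, the derivatives are
\[
\dot K=H^TL+L^TH,\quad\ddot K=2H^TH,\quad\dot C=-C\dot KC,\quad\ddot C=2C\dot KC\dot KC-C\ddot KC\,.
\]
The first derivatives have Frobenius norm $O(\|H\|_F)$, and the second have trace norm $O(\|H\|_F^2)$. Removing the diagonal at most doubles these norms and the operator norm. Therefore
\[
|\dot F|=O(\|H\|_F/\sqrt n)\,,\qquad|\ddot F|=O(\|H\|_F^2/n)\,.
\]
If $Q(L)$ is a sufficiently large constant multiple of $\tau_n(L^TL)$, both $Q$ and $F+Q$ are thus convex and $\Lambda$-Lipschitz on ${\cal G}$, with $\Lambda=O(n^{-1/2})$. For $G\in\{Q,F+Q\}$, the function
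\[
\bar G(L):=\inf_{L'\in{\cal G}}\big(G(L')+\Lambda\|L-L'\|_F\big)
\]
is convex and $\Lambda$-Lipschitz everywhere and equals $G$ on ${\cal G}$. By Lemma~\ref{Tools}(b), it is within $O(b)$ of its mean except with probability at most $\kappa16^{-n}$. The second moments of $G$ and $\bar G$ are polynomially bounded in $n$ by the first step. The Cauchy--Schwarz inequality and the bound on $P(L\notin{\cal G})$ then give $|\Exp(G)-\Exp(\bar G)|=O(b)$. A union bound over the $8^n$ choices of signs shows that, with probability at least $1-1/n$, we have $L\in{\cal G}$ and all traces (\ref{traces}) are within $O(b)$ of their means.

\emph{Conclusion.} By Theorem~\ref{Id}, the three families of traces give
\[
\frac1n\sum_j|C_{jj}-v_j|=O(b)\,,\qquad\cut{\hat w-w}=O(b)\,,\qquad\cut{(v_j/C_{jj})\,\hat u-u}=O(b)\,.
\]
Since $(K^\circ D_1C^\circ D_3K^\circ)_{jj}=O(1)$, the first bound allows us to drop the factor $v_j/C_{jj}$ from the third. Finally, passing to $\tilde C$ changes $C$ and $K$ by $O(\delta)$ in operator norm. Every sum in the definition of the two cut norms is then changed by $O(\delta)$, since the part that depends on $C$ is the normalized trace of a product of bounded matrices.
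$\Box$

\medskip
Next we ask what two orders with nearly the same collider weights have in common. The cut norm does not see fine irregularities of $w$, so we measure these separately. Let $e_q(w)$ be the least value of $\|w-\bar w\|_1$ over symmetric matrices $\bar w$ with entries in $[0,M_0]$ that are constant on the blocks of some partition of the nodes into at most $q$ classes. This concerns expected strengths only. Independent fluctuations of the coefficients, including the random absence of arrows, do not contribute to it.

\begin{Lemma}[from cluster sums to single triples]${}$\\
\label{L1}
For any two orders and any $q\le n$,
\[
\|\gamma-\gamma'\|_1\le q^9\cut{\gamma-\gamma'}+O\big(e_q(w)+1/q\big)\,.
\]
\end{Lemma}

\noindent
Proof: Cut both orders into $q$ intervals of length at most $2n/q$, and intersect these with the classes of an optimal $\bar w$. This gives at most $q^3$ cells. Let $D:=\gamma-\gamma'$. Define $\bar D$ in the same way from $\bar w$, but set it to zero if two of the nodes share an interval of either order. Then $\|D-\bar D\|_1=O(e_q(w)+1/q)$, and $\bar D$ is constant on each of at most $q^9$ products of cells. Summing against the sign of $\bar D$ gives $\|\bar D\|_1\le q^9\cut D+\|D-\bar D\|_1$.
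$\Box$

\medskip
An edge is \emph{reversed} if $\prec$ and $\prec'$ orient it differently. The total reversed strength is
\[
\rho:=\frac1{n^2}\sum_{i,j}r_{ij}\,,\qquad r_{ij}:=w_{ij}\,\one[j\prec i,\ i\prec'j]\,.
\]
Let ${\rm eq}(\eta)$ be the fraction of triples $(i,j,k)$ whose three strengths are positive and differ by at most $\eta$.

\begin{Theorem}[undetected reversals require equilateral triangles]${}$\\
\label{Tri}
For any two orders and any $\eta\ge1/n$,
\[
\rho^4=O\big({\rm eq}(\eta)+\eta+\|\gamma-\gamma'\|_1/\eta\big)\,.
\]
\end{Theorem}

\noindent
Proof: Two applications of the Cauchy--Schwarz inequality give
\[
\rho^4\le\frac1{n^4}\sum_{i,k,j,l}r_{ij}r_{il}r_{kj}r_{kl}\,.
\]
Terms with a repeated index contribute $O(1/n)$. At the cost of a factor $4$, we restrict the others to $i\prec k$ and $j\prec'l$. A non-zero term then has $j,l\prec i\prec k$ and $i,k\prec'j\prec'l$. The values of $|\gamma-\gamma'|$ on the triples $(i,j,l)$, $(k,j,l)$ and $(i,j,k)$ are therefore
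\[
w_{il}\,|w_{ij}-w_{jl}|\,,\qquad w_{kl}\,|w_{kj}-w_{jl}|\,,\qquad w_{kj}\,|w_{ik}-w_{ij}|\,.
\]
If one of the three differences exceeds $\eta/3$, the term is at most $3M_0^3/\eta$ times the corresponding value. Such terms contribute $O(\|\gamma-\gamma'\|_1/\eta)$. Otherwise $w_{ij},w_{kj},w_{ik}$ differ by at most $\eta$. Then either $(i,j,k)$ is counted by ${\rm eq}(\eta)$, or the term is $O(\eta)$.
$\Box$

\medskip
To show that collider weights are the right invariant, we let a network grow with a fixed but arbitrary pattern of strengths. Let $W:[0,1]^2\to[0,M_0]$ be symmetric and measurable, and let $t,t':[0,1]\to\R$ be measurable with atomless distributions. Give the nodes independent uniform types $\omega_1,\omega_2,\dots$, and put $w_{ij}:=W(\omega_i,\omega_j)$ for $i\ne j$. Let $\prec$ and $\prec'$ sort the first $n$ nodes by $t(\omega_i)$ and $t'(\omega_i)$, respectively.

\begin{Theorem}[exact limit of identifiability]${}$\\
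\label{Dich}
For almost every sequence of types, one of the following holds.

(a) $\liminf_n\cut{\gamma-\gamma'}>0$. Then a test based on the correlation matrix decides between $\prec$ and $\prec'$ with error probability tending to zero, uniformly over all regular models with strengths $w$.

(b) $\gamma=\gamma'$ for all $n$. Then for every $n$ there are two models with independent mechanisms and strengths $w$, one ordered by $\prec$ and one by $\prec'$, under which the covariance matrix has the same distribution.
\end{Theorem}

The construction for (b) adapts the reversal of covered edges \cite{Chickering} and the independence properties of Wishart priors \cite{DawidLauritzen,GeigerHeckerman} to unequal strengths.

\medskip\noindent
Proof: By the strong law for U-statistics, $\|\gamma-\gamma'\|_1$ converges to the mean of $|\gamma-\gamma'|(1,2,3)$ over the types. The same law, with an $L^1$-approximation of $W$ by step functions, gives
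\begin{equation}\label{approx}
\lim_{q\to\infty}\limsup_{n\to\infty}e_q(w)=0\,.
\end{equation}
If the mean is positive, Lemma~\ref{L1} yields $\liminf_n\cut{\gamma-\gamma'}>0$. The arrays (\ref{u}) of the two orders differ by $\gamma-\gamma'$. By Theorem~\ref{Conc} with $\delta=b$, it suffices to choose the order whose array is closer to $\hat u$. This proves (a). If the mean is zero, then almost surely $\gamma=\gamma'$ on all triples. We now treat this case.

\emph{Reversed edges with a common node have the same strength, almost surely.} Suppose not. Then for some rational $c$ and some fixed orientations of the edges $\{1,3\}$ and $\{2,3\}$ under $\prec$, the following has positive probability: both edges have these orientations, both are reversed, and $w_{13}<c<w_{23}$. The types $\omega_3,\omega_4$ are independent and identically distributed given $\omega_1,\omega_2$. So with positive probability this event occurs both for node $3$ and for node $4$. Each $i\in\{1,2\}$ is then the last of $\{i,3,4\}$ in one order and the first in the other. Equality of the collider weights gives $w_{34}\in\{w_{i3},w_{i4}\}$. Hence $w_{34}<c$ and $w_{34}>c$, a contradiction.

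\emph{The models.} Let $\theta_i$ be the common strength of the reversed edges at $i$, or $1$ if there are none. To any order $<$ we assign the model with independent entries
\[
L_{ij}\sim{\cal N}(0,w_{ij}/n)\quad(j<i)\,,\qquad L_{ii}^2\sim\frac{\theta_i}n\chi^2_{\nu_i}\,,\qquad\nu_i:=2+\frac{n+\sum_{j<i}w_{ij}}{\theta_i}\,.
\]
Here $\Exp(L_{ii}^{-2})=(1+\frac1n\sum_{j<i}w_{ij})^{-1}$. By (\ref{var}) and induction, all $v_i$ equal $1$, so the strengths are $w$.

\emph{Equality in distribution.} We turn $\prec$ into $\prec'$ by exchanging neighbors. First move the $\prec'$-last node to the end, then move the $\prec'$-last of the remaining nodes to the position before it, and so on. Suppose the moving node $j$ passes $i$. If $w_{ij}=0$, the assigned model does not change. Otherwise the edge is reversed and $\theta_i=\theta_j=w_{ij}=:\theta$. For every $k$ that currently precedes the pair, the last node of $\{i,j,k\}$ is $i$ under $\prec$ and $j$ under $\prec'$. Hence $w_{ik}=w_{jk}$, and consequently $\nu_i=\nu_j+1$ before the exchange.

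Apart from zero columns, rows $j$ and $i$ of $L$ thus have the form $(Z\ T)$, where
\[
T=\begin{pmatrix}L_{jj}&0\\L_{ij}&L_{ii}\end{pmatrix}
\]
and the columns of $Z$ are independent isotropic Gaussian vectors in $\R^2$. By Bartlett's decomposition, $T^TT$ is Wishart with $\nu_i$ degrees of freedom and scale matrix $(\theta/n){\bf I}$. This law is symmetric in $i$ and $j$. Let $T'$ be the oppositely triangular matrix with positive diagonal and $T'^TT'=T^TT$. By symmetry, $T'$ has the law assigned to this block after the exchange. The matrix $U:=T'T^{-1}$ is orthogonal and depends only on $T$. So $UZ$ has the law of $Z$ and is independent of $T$. Multiplying the two rows by $U$ therefore produces the model of the new order, and it leaves $L^TL$ unchanged.
$\Box$

\medskip
The entries in (b) are unbounded, but this is immaterial. Conditioning each of them to lie within $O(\sqrt{\log n/n})$ of its mean gives regular models, for a suitable $M$. By Gaussian tail bounds and (\ref{var}), this changes the laws by $o(1)$ in total variation and the strengths by $o(1)$.

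If all edges have the same strength, $\gamma=\gamma'$ is ordinary Markov equivalence. At the other extreme, suppose that three random types form a triangle of equal positive strengths with probability zero. Then
\begin{equation}\label{noeq}
\lim_{\eta\to0}\limsup_{n\to\infty}{\rm eq}(\eta)=0\,,
\end{equation}
and by Theorem~\ref{Tri} case (b) requires $\rho\to0$.

\section{Inference algorithm and guarantees}
\label{Inf}

We now search over all orders, without knowing $w$. As in variance-based methods such as \cite{Ghoshal}, the order is built from the end. Let $R$ be the set of nodes not yet placed. If $j$ is the last node of $R$, then $u(i,j,k)=0$ for all $i,k\in R$. This holds for every set $R$, so earlier mistakes do not invalidate later tests.

Since $\hat u$ is reliable only on clusters, Algorithm~\ref{alg} looks for a weighted cluster of late nodes. Violations from different nodes of the cluster could cancel. We prevent this by also weighting the nodes with the columns of an estimate of $w$. In place of the cut norm we use
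\[
\|B\|_G:=\max\Big\{\frac1{n^2}\sum_{i,k}B_{ik}\langle\xi_i,\zeta_k\rangle:\ \xi_i,\zeta_k\hbox{ unit vectors}\Big\}\,.
\]
Grothendieck's inequality gives $\cut B\le\|B\|_G\le2\cut B$, and $\|B\|_G$ is the value of a semidefinite program \cite{AlonNaor}. By duality, both minimizations in the algorithm are semidefinite programs of polynomial size. Additive accuracy $\delta$ is sufficient, and there are at most $n$ rounds. The running time is therefore polynomial.

\begin{algorithm}[t]
\caption{Ordering variables by traces over clusters}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} estimated covariance or correlation matrix, accuracy $\delta$, bound $M_0$
\STATE Compute $\hat w$ and $\hat u$ from (\ref{stat})
\STATE Find $\tilde w\in[0,M_0]^{n\times n}$ minimizing $\|\hat w-\tilde w\|_G$
\STATE Let $\Phi$ consist of the columns of $\tilde w$ and the all-ones vector
\STATE Set $R:=\{1,\dots,n\}$ and $m:=\lceil n\sqrt\delta\,\rceil$
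\WHILE{$|R|>m$}
\STATE Find $\lambda\in[0,1]^R$ with $\sum_j\lambda_j=m$ minimizing
\[
\Delta(\lambda):=\max_{\phi\in\Phi}\Big\|\Big(\one[i,k\in R]\ \frac1n\sum_{j\in R}\lambda_j\phi_j\,\hat u(i,j,k)\Big)_{i,k}\Big\|_G
\]
\STATE Choose $\theta>0$ maximizing $\theta|Y|$, where $Y:=\{j\in R:\lambda_j\ge\theta\}$
\STATE Put the nodes of $Y$, in any order, in the last free positions; set $R:=R\setminus Y$
\ENDWHILE
\STATE Put the nodes of $R$ first and return the resulting order $\prec'$
\end{algorithmic}
\end{algorithm}

The analysis uses a version of the classical bound on triangular truncation \cite{Kwapien}. Write $\ell:=\log(1/\delta)$.

\begin{Lemma}[restriction to ordered pairs]${}$\\
\label{Trunc}
Let $T$ be an array with entries $O(1)$, let $i,k$ be two of its indices, and let $<$ be any order. Then $\cut{T\cdot\one[k<i]}=O(\ell\,\cut T+\delta)$.
\end{Lemma}

\noindent
Proof: Place the nodes at $0,1/n,\dots,(n-1)/n$ according to $<$, and let $d:=\lceil\log_2(1/\delta)\rceil$. Pairs in a common dyadic interval of length $2^{-d}$ contribute $O(\delta)$. For every other pair $k<i$ there is exactly one level $a<d$ at which $k$ lies in the left half and $i$ in the right half of a dyadic interval of length $2^{-a}$. Give the intervals of this level independent random signs. Let $f$ equal the sign on left halves and $g$ equal it on right halves, both being zero elsewhere. The indicator of the pairs belonging to level $a$ is the mean of $f(k)g(i)$, so multiplying by it does not increase the cut norm. Now sum over the $d$ levels.
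$\Box$

\begin{Theorem}[the equivalence class is found in polynomial time]${}$\\
\label{Alg}
Consider any regular model. With probability at least $1-1/n$, for every accurate input, Algorithm~\ref{alg} returns an order with
\[
\cut{\gamma-\gamma'}=O(\delta^{1/5})\,.
\]
\end{Theorem}

\noindent
Proof: We assume (\ref{close}); the rest of the argument is deterministic. Since $w$ is feasible in line 3, we have $\cut{\tilde w-w}=O(\delta)$. Define
\[
\Theta(i,j,k):=\one[j\prec i,\ k\prec i]\;w_{ij}(w_{jk}-w_{ik})\,.
\]
For distinct indices, $\Theta=u\cdot\one[k\prec i]$ and $u(i,j,k)=\Theta(i,j,k)+\Theta(k,j,i)$. Triples with a repeated index contribute $O(1/n)=O(\delta)$ whenever we use these identities.

\emph{The minimum is small.} Fix a round, and let $\lambda^*$ be the indicator of the $m$ nodes of $R$ that are last under $\prec$. For such a node $j$ and $i,k\in R$, we have $u(i,j,k)=0$ unless $i$ or $k$ is also among these $m$ nodes. This leaves $O(m^2n)=O(\delta n^3)$ triples, so (\ref{close}) gives $\Delta(\lambda^*)=O(\delta)$. The same bound holds for the minimizer $\lambda$, which we extend by zero outside $R$. By (\ref{close}) and Lemma~\ref{Trunc}, the matrices
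\begin{equation}\label{B}
B_\phi(i,k):=\one[i,k\in R]\ \frac1n\sum_j\lambda_j\phi_j\,\Theta(i,j,k)\qquad(\phi\in\Phi)
\end{equation}
have cut norm $O(\delta\ell)$.

\emph{Violations cannot cancel.} For $h\in[-1,1]^n$ supported on $R$, put
\[
f(i,j):=\frac1n\sum_{l\prec i}h_l(w_{jl}-w_{il})
\]
and consider the sum of squares
\[
S:=\frac1{n^2}\sum_{i\in R}\sum_{j\prec i}\lambda_jw_{ij}f(i,j)^2=\frac1{n^3}\sum_{i\in R}\sum_{j,k}\lambda_j\Theta(i,j,k)\,h_k\,f(i,j)\,.
\]
Define $\tilde f$ like $f$, with $\tilde w_{jl}$ in place of $w_{jl}$. For each $i$, we have $\frac1n\sum_j|f(i,j)-\tilde f(i,j)|\le\cut{w-\tilde w}$. Replacing $f$ by $\tilde f$ in the last sum thus costs $O(\delta)$. With $\phi^l$ the $l$th column of $\tilde w$ and $\phi^0$ the all-ones vector, the result is
\[
\frac1n\sum_{l=1}^n h_l\ \frac1{n^2}\sum_{i,k}\one[l\prec i]\,h_k\,\big(B_{\phi^l}(i,k)-w_{il}B_{\phi^0}(i,k)\big)\,.
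\]
For fixed $l$, the matrices (\ref{B}) are summed here against a bounded function of $i$ times a bounded function of $k$. Hence $S=O(\delta\ell)$, uniformly in $h$.

\emph{Rounding.} By the choice of $\theta$, at most $\theta|Y|/t$ nodes have $\lambda_j\ge t$, for every $t>0$. Splitting the following integral at $t=m/(2n)$ gives
\[
m=\int_0^1|\{j:\lambda_j\ge t\}|\,dt\le\frac m2+\theta|Y|\log\frac{2n}m\,.
\]
Thus $1/\theta=O(\ell|Y|/(n\sqrt\delta))$. Since $\lambda_j\ge\theta$ on $Y$, the Cauchy--Schwarz inequality yields
\[
\frac1{n^2}\sum_{i\in R}\ \sum_{j\in Y,\,j\prec i}w_{ij}|f(i,j)|\le\Big(\frac{M_0|Y|}n\cdot\frac S\theta\Big)^{1/2}=O\Big(\frac{|Y|}n\,\delta^{1/4}\ell\Big)\,.
\]
As $h$ was arbitrary, this bounds the cut norm of $\Theta$ restricted to $R\times Y\times R$.

\emph{Summing over the rounds.} Let $R(j)$ be the set $R$ at the time $j$ is placed. The sets $Y$ are disjoint, and the nodes placed after the loop contribute $O(m^3/n^3)$. Therefore $\Theta\cdot\one[i,k\in R(j)]$ has cut norm $O(\delta^{1/4}\ell)$, and so has $u\cdot\one[i,k\in R(j)]$. Since $i\prec'j$ implies $i\in R(j)$, two applications of Lemma~\ref{Trunc} give
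\[
\cut{u\cdot\one[i\prec'j,\ k\prec'j]}=O(\delta^{1/4}\ell^3)=O(\delta^{1/5})\,.
\]
On these triples $u=\gamma'-\gamma$. The array $\gamma'-\gamma$ is symmetric, so its cut norm is at most three times as large.
$\Box$

\medskip
Given $\prec'$, we estimate $A$ by regressing each variable on its predecessors, using $\tilde C$. Call the result $\hat A$. Errors are measured in the units in which (\ref{reg}) holds. For comparison, $\|A\|_F^2/n$ is of order one when the average strength is.

\begin{Theorem}[from the order to the coefficients]${}$\\
\label{Coef}
In a regular model, with probability at least $1-2/n$, all orders $\prec'$ and all accurate $\tilde C$ satisfy
\[
\frac1n\|\hat A-A\|_F^2=O(\rho+\delta)\,.
\]
\end{Theorem}

\noindent
Proof: Write $L=L_1+L_2$, where $L_2$ contains the entries of the reversed edges. For $j\prec i$ we have $\Exp(\exp(L_{ij}^2/b^2))\le\exp(2s_{ij}/b^2)$ and $s_{ij}\le M^2w_{ij}/n$. Markov's inequality and a union bound over the $n!$ orders show that, except with probability at most $n^{-n}$,
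\[
\|L_2\|_F^2\le2M^2\rho n+2b^2n\log n=O\big(n(\rho+\delta)\big)
\]
for all orders. Assume also the event of Theorem~\ref{Conc}.

Let $\hat L$ be triangular for $\prec'$, with positive diagonal and $\hat L^T\hat L=\tilde C^{-1}$. Then $T:=L_1\hat L^{-1}$ is triangular for $\prec'$ with positive diagonal. From $\det L_1=\det L$ we get $\det T\ge(1-\delta)^{n/2}$. The inequality of arithmetic and geometric means gives ${\tt tr}(T)\ge n(1-\delta)$. Since $L_2L^{-1}$ has zero diagonal,
\[
\|T\|_F^2={\tt tr}(L_1\tilde CL_1^T)\le(1+\delta)\|{\bf I}-L_2L^{-1}\|_F^2=(1+\delta)\big(n+\|L_2L^{-1}\|_F^2\big)\,.
\]
Hence $\|T-{\bf I}\|_F^2\le3\delta n+2\|L_2L^{-1}\|_F^2$. The matrices $L,\hat L$ and their inverses have norm $O(1)$, and $L-\hat L=(T-{\bf I})\hat L+L_2$. It follows that $\|L-\hat L\|_F^2=O(n(\rho+\delta))$. Finally, ${\bf I}-A$ and ${\bf I}-\hat A$ arise from $L$ and $\hat L$ by dividing each row by its diagonal entry. These entries are eigenvalues and thus bounded away from zero, so the bound carries over.
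$\Box$

\begin{Corollary}[recovery of the causal model]${}$\\
\label{Rec}
Apply Algorithm~\ref{alg} to an accurate input from a regular model.

(a) Along any sequence of models with $n\to\infty$ and $\delta\to0$ that satisfies (\ref{approx}) and (\ref{noeq}), both $\rho$ and $\|\hat A-A\|_F^2/n$ tend to zero in probability.

(b) Suppose that all $A_{ij}$ with $j\prec i$ have the same variance $\alpha/n$, where $\alpha\ge1/M$, and that the $\sigma_i\in[1/M,M]$ are arbitrary fixed numbers. With probability at least $1-3/n$, the fraction of wrongly ordered pairs and $\|\hat A-A\|_F^2/n$ are $O(\delta^c)$, for an absolute constant $c>0$.
\end{Corollary}

\noindent
Proof: For (a), apply Theorem~\ref{Alg}, Lemma~\ref{L1}, Theorem~\ref{Tri} and Theorem~\ref{Coef} in turn. In case (b), we have
\[
w_{ij}=\frac{\alpha v_j}{\sigma_i^2}\quad(j\prec i)\,,\qquad v_j=\sigma_j^2+g_j\,,\qquad g_j:=\frac\alpha n\sum_{k\prec j}v_k\,.
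\]
Along the order, $g_j$ increases in steps between $M^{-3}/n$ and $O(1/n)$. Suppose the strengths of a triangle $k\prec j\prec i$ differ by at most $\eta$. Comparing $w_{ij}$ with $w_{ik}$ gives $v_j=v_k+O(\eta)$. Comparing $w_{jk}$ with $w_{ik}$ gives $\sigma_j^2=\sigma_i^2+O(\eta)$. Hence
\[
g_j=v_k-\sigma_i^2+O(\eta)\,,
\]
which leaves $O(\eta n+1)$ choices of $j$ for given $i,k$. So ${\rm eq}(\eta)=O(\eta)$ for $\eta\ge1/n$. Dividing the positions and the values of $\sigma_j$ into $\lfloor\sqrt q\rfloor$ intervals each shows $e_q(w)=O(q^{-1/2})$. Now apply the same four results with $q=\lceil\delta^{-1/50}\rceil$ and $\eta=\delta^{1/200}$. Since all strengths are bounded below, the fraction of wrongly ordered pairs is $O(\rho)$.
$\Box$

\medskip
Part (b) includes complete graphs, for which conditional independences say nothing about the order. The noise variances may be chosen by an adversary, and the variables may then be rescaled arbitrarily without affecting the returned order.

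\section{Outlook: other settings}
\label{Gen}

The results fit the group-orbit view of \cite{JHS,Besserve}, with a much smaller group than the rotations used in the trace method. Fix any DAG, any $\sigma_i\in[1/M,M]$ and any magnitudes $|A_{ij}|\le\sigma_i\sqrt{M/n}$. Let the group act by changing the signs of individual coefficients. The uniform distribution on an orbit is a regular model. Theorem~\ref{Alg} therefore holds for all but a fraction $1/n$ of the sign patterns, with no prior on graphs, magnitudes or variances.

Theorem~\ref{Id} does not require a large network. If many independent draws of a small network are observed, in the spirit of \cite{Guo}, averages over the draws can replace averages over clusters. They estimate every strength and every collider weight. Hidden common causes and feedback, on the other hand, destroy the triangular structure behind (\ref{rec}). We do not know what replaces Theorem~\ref{Id} in those cases.

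\section{Discussion}
\label{Disc}

For large networks with independent centered coefficients, Markov equivalence is the limit of causal discovery when all edges have the same expected signal-to-noise ratio. This is the situation for isotropic Wishart priors \cite{GeigerHeckerman}. Unequal strengths carry further information about directions, and Algorithm~\ref{alg} extracts it.

The results have several limits. Recovery is approximate: a vanishing fraction of the arrows may be wrong, and no particular arrow is certified. Graphs of bounded degree with coefficients of order one are not covered. Theorem~\ref{Dich}(b) exhibits indistinguishable models, but does not exclude that other distributions of the coefficients reveal more. Finally, our exponents are small and our constants grow quickly with $M$. We have run no experiments, and the network size needed in practice remains to be determined.

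\end{document}
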